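# Budget Balance Is Sybilproofness: A Short Proof for No-Arbitrage Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

Chen, Devanur, Pennock, and Vaughan [2014] construct wagering mechanisms for a binary event from a bounded strictly proper scoring rule $s$ and a continuous, strictly monotone function $f$. Their main result gives conditions under which these arbitrage-free mechanisms are weakly budget balanced and neutral, and shows that they are then sybilproof. We give a short, self-contained proof of a stronger statement. One identity, applied to three bets for the converse, shows that weak budget balance is equivalent to concavity of $s_0\circ f^{-1}$ and $s_1\circ f^{-1}$. Sybilproofness then takes one line: merge the opponents into a single bettor and apply budget balance. For this family the two properties turn out to be equivalent. Neither equivalence requires neutrality or any smoothness of $s$.

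Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Wagering mechanisms; budget balance; sybilproofness; quasi-arithmetic means

## 1. INTRODUCTION

A wagering mechanism collects a forecast and a stake from each participant and settles the bets once the outcome is known. The weighted score wagering mechanisms (WSWMs) of Lambert et al. [2008] compare each participant's score with the average of the other scores. Chen et al. [2014], henceforth CDPV, noticed that this comparison permits a riskless profit whenever the other participants disagree. Their remedy is to compare with the score of an average forecast. When the average is the quasi-arithmetic mean generated by a function $f$, they call the result an $f$-NAWM.

The main result of CDPV is that suitable $f$-NAWMs have seven properties at once: anonymity, individual rationality, incentive compatibility, no arbitrage, weak budget balance, neutrality, and sybilproofness. It consists of their Theorems 5.3 and 5.8, together with their Corollary 4.3.

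Their proof has three substantial stages. Sufficiency of a concavity condition for budget balance passes through the arbitrage interval of a WSWM, the convex representation of scoring rules, and comparison lemmas for means. Necessity uses equal wagers, a dyadic induction, and a continuity argument. Sybilproofness uses that necessity result, neutrality, and an expansion of the expected payoffs of all the false identities.

In this paper we shorten the first two stages to two readings of one formula, and replace the third by an accounting argument. Throughout, the event is binary, wagers are nonnegative, $s$ is strictly proper with values in $[0,1]$, and $f$ is continuous and strictly monotone. Our contributions are as follows.

1. We prove that an $f$-NAWM never loses money at outcome $x$ if and only if $s_x\circ f^{-1}$ is concave (Theorem 4.1(1)). Necessity needs a single profile of three bets.
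2. We deduce sybilproofness directly from weak budget balance, without using concavity, neutrality, or expectations. The conclusion holds outcome by outcome, and the converse is also true (Theorem 4.1(2)).
3. We read off the conditions for neutrality from profiles of two and three bets (Theorem 4.1(3)). This completes the main result without CDPV's differentiability assumption.
4. Separately, for continuous payoffs, we give short proofs of CDPV's description of the arbitrage interval (Theorem 5.1) and of their characterization of arbitrage-free mechanisms (Theorem 5.2). In the latter the scoring rule must be allowed to depend on the other bets, as we show by example.

The only outside fact used in the proof of the main theorem is Jensen's inequality.

### 1.1. Related Work

The mechanisms and the concavity condition are due to CDPV, and we keep three of their ideas: subtracting the WSWM payoff (their equation (6)), testing a profile in which all agents but one agree (their Lemma 5.4), and reducing to one opponent (the first step in the proof of their Theorem 5.8). Our changes are to vary the wagers in the test profile, and to apply budget balance to the profile that contains the merged opponent. The cancellation in Lemma 3.2 is the budget balance of WSWMs [Lambert et al. 2008].

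Comparing quasi-arithmetic means through convexity is classical [Hardy et al. 1934, Chapter III]. Chun and Shachter [2011] found the pooled forecast that yields an outcome-independent gain, and Neyman and Roughgarden [2021] developed its theory. Luo et al. [2026] use concavity of the score to bound the deficit of a related mechanism, and they rely on CDPV for their arbitrage results. We know of no other proof of CDPV's main result.

Merging and splitting are well studied for division rules [Ju et al. 2007], where it is a familiar device to determine a group's share from that of its complement. Comparison of many bids with one equivalent bid also appears in recent work on block-production rights [arXiv:2612.21054].

## 2. PRELIMINARIES

Section 2.1 recalls the model and the seven properties. Section 2.2 covers scoring rules and means.

### 2.1. Wagering Mechanisms and Their Properties

The outcome is $x\in\{0,1\}$. Each of finitely many agents submits a *bet* $(p_i,w_i)$, consisting of a prediction $p_i\in[0,1]$ for outcome 1 and a wager $w_i\ge0$. A mechanism is defined for every number of agents and assigns net payoffs $\Pi_i(\mathbf p,\mathbf w,x)\ge-w_i$. We omit arguments that are clear from context.

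Let $W$ be the total wager, $W_A$ the total wager of a set $A$ of agents, and $W_{-i}=W-w_i$. Agent $i$ is *active* if $w_iW_{-i}>0$. The mechanisms of Sections 3 and 4 pay zero to inactive agents, so strict incentives concern active agents only.

(a) **Anonymity:** permuting the bets permutes the payoffs.

(b) **Individual rationality:** for each belief, some prediction has nonnegative expected payoff whatever the others bet.

(c) **Incentive compatibility:** an active agent's expected payoff is uniquely maximized by predicting her belief.

(d) **No arbitrage:** no agent ever makes a *riskless profit*, meaning payoffs that are nonnegative at both outcomes and positive at one or both.

(e) **Weak budget balance:** $\sum_i\Pi_i(\mathbf p,\mathbf w,x)\le0$ for all $\mathbf p,\mathbf w,x$. If this holds for a given $x$ and all $\mathbf p,\mathbf w$, we say that it holds *at $x$*.

(f) **Neutrality:** $\Pi_i(\mathbf p,\mathbf w,x)=\Pi_i(\mathbf 1-\mathbf p,\mathbf w,1-x)$.

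(g) **Sybilproofness:** fix an agent's belief, the others' bets, and any collection of bets that she places under different identities. Then some single bet with the same total wager earns at least as much in expectation as the collection.

We call a mechanism *ex post sybilproof* if the single bet in (g) can be chosen to earn at least as much at both outcomes. This implies (g) for every belief.

### 2.2. Scoring Rules and Means

A scoring rule is a pair of functions $s_0,s_1:[0,1]\to\mathbf R$. The expected score of prediction $p$ under belief $t$ is $S(p,t)=t\,s_1(p)+(1-t)s_0(p)$. The rule is *strictly proper* if $S(t,t)>S(p,t)$ whenever $p\ne t$. An example is the Brier rule $s^B_x(p)=1-(p-x)^2$.

LEMMA 2.1. *If $s$ is strictly proper, then $s_1$ is strictly increasing and $s_0$ is strictly decreasing.*

PROOF. For $p<q$, the affine function $t\mapsto S(q,t)-S(p,t)$ is negative at $t=p$ and positive at $t=q$. It is therefore negative at $0$ and positive at $1$. □

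Let $f:[0,1]\to\mathbf R$ be continuous and strictly monotone. The *$f$-norm* of a set $A$ of bets with $W_A>0$ is their weighted quasi-arithmetic mean,

$$\|A\|_f=f^{-1}\Big(\sum_{j\in A}\frac{w_j}{W_A}f(p_j)\Big).$$

We write $\|\mathbf p_{-i}\|_f$ when $A$ consists of all bets except the $i$th.

## 3. NO-ARBITRAGE WAGERING MECHANISMS

This section recalls the mechanisms of CDPV, checks their four immediate properties, and computes the center's surplus.

*Definition.* Let $s$ be strictly proper with values in $[0,1]$. A *no-arbitrage wagering mechanism* (NAWM) pays each active agent

$$\Pi_i=\frac{w_iW_{-i}}{W}\,\big[s_x(p_i)-s_x(\bar p_i)\big],\tag{1}$$

where $\bar p_i\in[0,1]$ is a symmetric function of the other bets, the same function for all agents. The *$f$-NAWM* is the case $\bar p_i=\|\mathbf p_{-i}\|_f$.

The range of $s$ ensures that $\Pi_i\ge-w_i$.

LEMMA 3.1. *Every NAWM satisfies properties (a)–(d).*

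PROOF. Anonymity is built into the definition. Under belief $t$, an active agent's expected payoff is a positive multiple of $S(p_i,t)-S(\bar p_i,t)$. This is uniquely maximized at $p_i=t$, where it is nonnegative, giving (b) and (c). If $p_i=\bar p_i$, both payoffs are zero. Otherwise the expected payoff under $t=\bar p_i$ is negative, so one of the two payoffs is negative. This gives (d). □

For an active agent $i$ and an outcome $x$, define the *gap*

$$J_i=s_x(\bar p_i)-\sum_{j\ne i}\frac{w_j}{W_{-i}}s_x(p_j).$$

LEMMA 3.2. *In every NAWM, the center's surplus is*

$$-\sum_i\Pi_i=\sum_{i\text{ active}}\frac{w_iW_{-i}}{W}\,J_i.\tag{2}$$

PROOF. If no agent is active, both sides vanish. For active $i$,

$$\Pi_i+\frac{w_iW_{-i}}{W}J_i=\frac1W\sum_{j}w_iw_j\big[s_x(p_i)-s_x(p_j)\big].$$

For inactive $i$, both $\Pi_i$ and the right-hand side are zero. Sum over $i$. The terms $(i,j)$ and $(j,i)$ cancel. □

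## 4. MECHANISMS USING $f$-NORMS

We now state the main theorem. Each of its three parts is proved in its own subsection.

THEOREM 4.1. *Let $s$ be strictly proper with values in $[0,1]$, and let $f$ be continuous and strictly monotone. Define $h_x=s_x\circ f^{-1}$ on the interval $f([0,1])$. The $f$-NAWM satisfies anonymity, individual rationality, incentive compatibility, and no arbitrage. Moreover:*

1. *It is weakly budget balanced at $x$ if and only if $h_x$ is concave.*
2. *It is sybilproof if and only if it is weakly budget balanced. In that case it is ex post sybilproof.*
3. *It is neutral if and only if $f(p)+f(1-p)$ and $s_1(p)-s_0(1-p)$ are both constant in $p$. In that case it is weakly budget balanced if and only if $h_0$ is concave.*

CDPV call $f$ neutral if the first function in part (3) is constant, and $s$ neutral if the second is zero. Thus parts (1) and (3) contain their Theorem 5.3, and part (2) contains their Theorem 5.8.

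The first four properties are Lemma 3.1. In an $f$-NAWM, a bet with zero wager is paid nothing and affects no other payoff, so we discard such bets below.

### 4.1. Weak Budget Balance

PROOF OF PART (1). With $y_j=f(p_j)$ and $\mu_j=w_j/W_{-i}$,

$$J_i=h_x\Big(\sum_{j\ne i}\mu_jy_j\Big)-\sum_{j\ne i}\mu_jh_x(y_j).$$

If $h_x$ is concave, every gap is nonnegative by Jensen's inequality, and so is the surplus (2).

Conversely, take $p,q\in[0,1]$ and $0<\lambda<1$, and consider the three bets

$$(p,\lambda),\qquad(q,1-\lambda),\qquad(q,1-\lambda).$$

The first agent's opponents agree, so $J_1=0$. The other two gaps both equal

$$h_x\big(\lambda f(p)+(1-\lambda)f(q)\big)-\lambda h_x(f(p))-(1-\lambda)h_x(f(q)).$$

By (2), weak budget balance at $x$ makes this quantity nonnegative. That is the definition of concavity. □

### 4.2. Sybilproofness

When an agent's identities face a single opponent, budget balance says that they can win no more than the opponent loses. That loss is exactly what one suitable bet would have won.

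PROOF OF PART (2). Assume weak budget balance. Let $A$ be the bets of one agent's identities and $B$ the remaining bets. If $A$ or $B$ is empty, a single bet earns zero and the identities earn at most zero. Otherwise, replace $B$ by the single bet $b=(\|B\|_f,W_B)$. This preserves $\sum_{j\in B}w_j$ and $\sum_{j\in B}w_jf(p_j)$, so it changes no payoff in $A$. Weak budget balance for the profile $A\cup\{b\}$ now gives, at either outcome $x$,

$$\sum_{i\in A}\Pi_i\;\le\;-\Pi_b\;=\;\frac{W_AW_B}{W}\big[s_x(\|A\|_f)-s_x(\|B\|_f)\big].$$

By (1), the right-hand side is the payoff of the single bet $(\|A\|_f,W_A)$ against $B$. The mechanism is therefore ex post sybilproof.

Conversely, assume sybilproofness. Regard the bets of any profile as the identities of one agent who is certain of outcome $x$ and whose opponents wager nothing. Every single bet would pay her zero, so $\sum_i\Pi_i\le0$ at $x$. □

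The converse does not depend on allowing zero wagers. Give her instead an opponent who bets $(1-x,\beta)$ with $\beta>0$. A single bet then earns at most $\beta$. Each $\bar p_i$ moves toward $1-x$, which by Lemma 2.1 can only raise the bracket in (1). Letting $\beta\to0$ gives the same conclusion.

### 4.3. Neutrality

PROOF OF PART (3). Suppose both functions are constant. By the first condition, replacing every $p_j$ by $1-p_j$ replaces $\bar p_i$ by $1-\bar p_i$. By the second, $s_x(p)$ and $s_{1-x}(1-p)$ differ by a constant, which cancels in (1). So the mechanism is neutral.

Conversely, assume neutrality. Two unit bets with predictions $p,q$ give

$$s_1(p)-s_1(q)=s_0(1-p)-s_0(1-q),$$

so $s_1(p)-s_0(1-p)$ is constant. Next take three unit bets with predictions $\frac12,p,1-p$. Relabeling the outcomes swaps the last two predictions and leaves $\bar p_1$ unchanged, so

$$s_1(\tfrac12)-s_1(\bar p_1)=s_0(\tfrac12)-s_0(\bar p_1).$$

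By Lemma 2.1, the two sides have opposite signs unless $\bar p_1=\frac12$. Hence $f(p)+f(1-p)=2f(\frac12)$.

Finally, neutrality makes weak budget balance at $0$ equivalent to weak budget balance at $1$. The last assertion follows from part (1). □

### 4.4. Examples

For the Brier rule and $f(p)=p$, both $h_x$ are concave and both neutrality conditions hold. This mechanism has all seven properties.

More generally, let $s$ be continuous and take $f=s_1-s_0$, which is strictly increasing by Lemma 2.1. This is the pooling rule of Chun and Shachter [2011], used in CDPV's Lemma 5.5. For $y=f(p)$ and $z=f(q)$, the inequality $S(q,p)\le S(p,p)$ reads

$$h_0(z)\le h_0(y)-p\,(z-y).$$

So $h_0$ has a supporting line at every point and is concave. Since $h_1(y)=h_0(y)+y$, the function $h_1$ is also concave, and the gaps are the same at both outcomes. The mechanism is thus weakly budget balanced and sybilproof, with a surplus that does not depend on the outcome. If $s$ is neutral, then $f(1-p)=-f(p)$ and all seven properties hold.

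## 5. CHARACTERIZATIONS OF ARBITRAGE

The main theorem does not use this section. We include it because CDPV's Theorems 3.3, 4.1, 4.4, and 4.6 also admit short direct proofs.

### 5.1. The Arbitrage Interval

Let $s$ be continuous and strictly proper with values in $[0,1]$. For an active agent $i$, put

$$\ell_i=\|\mathbf p_{-i}\|_{s_1},\qquad r_i=\|\mathbf p_{-i}\|_{s_0}.$$

The WSWM is obtained from (1) by replacing $s_x(\bar p_i)$ with $\sum_{j\ne i}w_js_x(p_j)/W_{-i}$. This average equals $s_1(\ell_i)$ at outcome 1 and $s_0(r_i)$ at outcome 0.

THEOREM 5.1. *In a WSWM with continuous $s$, an active agent $i$ makes a riskless profit if and only if $p_i\in[\ell_i,r_i]$ and her opponents with positive wagers do not all agree. When they do not all agree, $\ell_i<r_i$.*

PROOF. Her payoffs are positive multiples of $s_1(p_i)-s_1(\ell_i)$ and $s_0(p_i)-s_0(r_i)$. By Lemma 2.1, both are nonnegative exactly when $\ell_i\le p_i\le r_i$, and both vanish exactly when $\ell_i=p_i=r_i$. If the opponents agree, then $\ell_i=r_i$ and no riskless profit is possible. Otherwise strict properness gives

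$$S(\ell_i,\ell_i)>\sum_{j\ne i}\frac{w_j}{W_{-i}}S(p_j,\ell_i)=\ell_i\,s_1(\ell_i)+(1-\ell_i)\,s_0(r_i).$$

Hence $s_0(\ell_i)>s_0(r_i)$, so $\ell_i<r_i$. □

In a general NAWM with continuous $s$, the gap $J_i$ is $s_1(\bar p_i)-s_1(\ell_i)$ at outcome 1 and $s_0(\bar p_i)-s_0(r_i)$ at outcome 0. By (2), the mechanism is weakly budget balanced if $\bar p_i\in[\ell_i,r_i]$ always holds. If the mechanism is neutral, only outcome 0 needs checking, so $\bar p_i\le r_i$ suffices. These are CDPV's Theorems 4.4 and 4.6.

### 5.2. The Form of Arbitrage-Free Payoffs

Consider an arbitrary mechanism. Fix an agent, all wagers, and the other predictions, and let $u_x(p)$ be her payoff for predicting $p$.

THEOREM 5.2. *Suppose $u_0$ and $u_1$ are continuous. They satisfy individual rationality, strict incentive compatibility, and no arbitrage if and only if*

$$u_x(p)=s_x(p)-s_x(\bar p)$$

*for some strictly proper rule $s$ and some $\bar p\in[0,1]$, both of which may depend on the fixed data.*

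PROOF. Sufficiency is the argument of Lemma 3.1. For necessity, incentive compatibility says that $u$ is itself strictly proper. Together with individual rationality, it gives $p\,u_1(p)+(1-p)u_0(p)\ge0$ for all $p$. The closed sets $C_x=\{p:u_x(p)\ge0\}$ therefore cover $[0,1]$, with $0\in C_0$ and $1\in C_1$. Since $[0,1]$ is connected, they share a point $\bar p$. No arbitrage forces $u_0(\bar p)=u_1(\bar p)=0$. Take $s=u$. □

The covering step is the one-dimensional case of the lemma of Knaster et al. [1929].

CDPV's Theorem 4.1 writes the payoff with one rule $s$ and a positive factor that depends on the fixed data. It must be read as allowing $s$ to vary too. To see this, let $s^C_x(p)=(2+3xp^2-2p^3)/3$. This rule takes values in $[0,1]$. It is strictly proper because its expected score under belief $t$ has derivative $2p(t-p)$.

In (1), let $\bar p_i$ be the weighted arithmetic mean of the other predictions, and score agent $i$ with $(1-\bar p_i)s^B+\bar p_is^C$. The resulting mechanism is differentiable in the predictions and has all three properties. However, $u_1-u_0$ is affine in $p$ when $\bar p_i=0$ and strictly convex when $\bar p_i=1$. No single rule produces both up to scaling and additive constants.

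## 6. CONCLUSION

For the $f$-NAWMs of CDPV, weak budget balance, concavity of both transformed scores, and sybilproofness are the same condition. The surplus identity connects the first two, and merging the opponents connects the first with the third.

The merging argument needs only weak budget balance, exact balance between two agents, and the ability to replace a group by one bet of the same total wager without affecting anyone else. It may therefore be useful for the problem, raised by CDPV and not resolved here, of describing all mechanisms with the seven properties.

## REFERENCES

CHEN, Y., DEVANUR, N. R., PENNOCK, D. M., AND VAUGHAN, J. W. 2014. Removing arbitrage from wagering mechanisms. In *ACM Conference on Economics and Computation*. 377–394.

CHUN, S. AND SHACHTER, R. D. 2011. Strictly proper mechanisms with cooperating players. In *Conference on Uncertainty in Artificial Intelligence*. 125–134.

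HARDY, G. H., LITTLEWOOD, J. E., AND PÓLYA, G. 1934. *Inequalities*. Cambridge University Press.

JU, B.-G., MIYAGAWA, E., AND SAKAI, T. 2007. Non-manipulable division rules in claim problems and generalizations. *Journal of Economic Theory 132*, 1–26.

KNASTER, B., KURATOWSKI, C., AND MAZURKIEWICZ, S. 1929. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae 14*, 132–137.

LAMBERT, N., LANGFORD, J., WORTMAN, J., CHEN, Y., REEVES, D. M., SHOHAM, Y., AND PENNOCK, D. M. 2008. Self-financed wagering mechanisms for forecasting. In *ACM Conference on Electronic Commerce*. 170–179.

LUO, Y., PENNOCK, D. M., AND WANG, X. 2026. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389.

NEYMAN, E. AND ROUGHGARDEN, T. 2021. From proper scoring rules to max-min optimal forecast aggregation. arXiv:2102.07081.

*Sybil-proof allocation mechanisms for block-production rights: Participation, concentration, and MEV capture.* 2026. arXiv:2612.21054.
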